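\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,tcolorbox,enumitem}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\kR}{\mathfrak{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Audit}{\texttt{Audit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reinforcement Learning Corrupted by Nature:\\
Corruption Is Amplified by the Square Root of the Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning under the corruption model that Basu, Maillard and Mathieu considered for bandits. Rewards have only $p\ge2$ moments, and with probability $\varepsilon$ an episode is generated by an arbitrary outlier environment with unbounded rewards. In a bandit this costs $\varepsilon^{1-1/p}$ per round, whatever the number of arms. We show that in a Markov decision process with $S$ states, $A$ actions and horizon $H$, the effective corruption level is $\sqrt S\,\varepsilon$.
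First, every learner suffers regret of order $T\min\{1,S^{1/2-o(1)}\varepsilon\}^{1-1/p}$ in $T$ episodes, on instances with $A,H=S^{o(1)}$, as long as $\log T=S^{o(1)}$. Dimension-free robustness is therefore impossible with polynomially many episodes, even with unlimited computation.
Second, we give a polynomial-time algorithm with regret $O(H^3T(\sqrt S\varepsilon)^{1-1/p})+\mathrm{poly}(S,A,H,\log T)\sqrt T$. It does not know $\varepsilon$, and the corrupted episodes may be chosen adaptively.
For bounded rewards and $C$ corrupted episodes, this lowers the cost of corruption from $SA\cdot C$ to $\sqrt S\cdot C$, up to factors in $H$, and shows that the exponent $1/2$ is optimal.
\end{abstract}

\section{Introduction}
A sequential learner collects its own data, and some of the data may come from the wrong source. \citet{basu} studied this problem for multi-armed bandits. In their model the reward of an arm is heavy-tailed, and with probability $\varepsilon$ Nature replaces it by an arbitrary outlier. They proved logarithmic regret when $\varepsilon$ is known and the gaps are large enough. They asked for adaptation to an unknown $\varepsilon$, for a worst-case analysis, and for extensions to the richer models of the reinforcement learning literature, starting with contextual and linear bandits. We take up the first two questions in episodic Markov decision processes (MDPs), where the answers differ in kind from those for bandits.

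\paragraph{A Motivating Example: A Season of Treatments.}
The example of \citet{basu} is a bee-keeper who chooses a treatment against mites. Over a season she makes several such choices, and each changes the condition of the colony. Now and then a season is abnormal, for instance because a nearby apiary keeps re-infesting the hives. The entire record of that season is then misleading, including the conditions that the colony went through. Abnormal seasons may be rare overall and still supply most of the data about some conditions.

\paragraph{Reinforcement learning corrupted by Nature.}
We therefore let Nature corrupt whole episodes. With probability $1-\varepsilon$ an episode is played in the true MDP, and otherwise in an arbitrary environment. A basic goal of robust statistics is an error that depends on $\varepsilon$ but not on the size of the problem. Bandits admit such a guarantee. For tabular MDPs with bounded rewards, the best upper bound we know loses $SA\,\varepsilon$ per episode \citep{wdz}, while the lower bound inherited from bandits is $\varepsilon$.

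\paragraph{Our Contributions.} We address three questions.
\begin{tcolorbox}
\begin{enumerate}[nosep,leftmargin=*]
\item Must the cost of corruption grow with the size of the MDP?
\item What is the smallest possible growth?
\item Can it be attained efficiently, with heavy tails, and without knowing $\varepsilon$?
\end{enumerate}
\end{tcolorbox}

\noindent\textit{1. Hardness.} Corruption can be amplified by a factor $S^{1/2-o(1)}$ (Theorem~\ref{th:lower}). For every $\alpha<1/2$, a fraction $S^{-\alpha}$ of corrupted episodes can force constant regret per episode for any polynomial number of episodes, with $A$ and $H$ polylogarithmic in $S$.

\smallskip
\noindent\textit{2. An algorithm with the matching exponent.} Our algorithm \Audit\ has corruption term $O(H^3T(\sqrt S\varepsilon)^{1-1/p})$ (Theorem~\ref{th:upper}). This term involves neither $A$ nor a logarithm. Up to factors in $H$ and $S^{o(1)}$, the loss per episode is thus $\sqrt S\,\varepsilon$ for bounded rewards and $S^{1/4}\sqrt\varepsilon$ under a second moment bound.

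\smallskip
\noindent\textit{3. Adaptivity and efficiency.} \Audit\ runs in polynomial time and uses no information about $\varepsilon$. Its guarantee also holds if an adversary chooses, from the past, which episodes to corrupt.

\smallskip
We do not determine the optimal power of $H$, and the coefficient of $\sqrt T$ in our upper bound is far from the optimal one for uncorrupted MDPs. The proofs are in the appendices.

\section{Related Work}
Table~\ref{tab} compares the corruption terms.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Work & Setting & Inlier rewards & Corruption term\\ \hline\hline
\citet{wuzhou} & Bandits & $p$ moments & $T\varepsilon^{1-1/p}$\\ \hline
\citet{wdz}, upper bound & MDPs & Bounded & $T\,SA\,\varepsilon$\\ \hline
Theorem~\ref{th:upper}, upper bound & MDPs & $p$ moments or bounded & $T(S^{1/2}\varepsilon)^{1-1/p}$\\ \hline
Theorem~\ref{th:lower}, lower bound & MDPs & $p$ moments or bounded & $T(S^{1/2-o(1)}\varepsilon)^{1-1/p}$\\ \hline
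\end{tabular}
\caption{Regret due to a small fraction $\varepsilon$ of corrupted episodes, omitting logarithms and factors in $H$.}\label{tab}
\end{table}

\noindent\textit{Corrupted and heavy-tailed bandits.}
Truncation for heavy-tailed bandits goes back to \citet{bubeck}. Huber contamination was studied by \citet{kapoor} and \citet{basu}. \citet{crimed} treat the asymptotic regret for Gaussian inliers, and \citet{wuzhou} treat minimax regret under moment conditions. For linear contextual bandits, see \citet{ckmy} and \citet{tani}. None of these models has transitions to corrupt.

\smallskip
\noindent\textit{Corrupted reinforcement learning.}
\citet{lsss} initiated the study of exploration with $C$ corrupted episodes. \citet{cdj} obtained an additive dependence on $C$. \citet{wdz} obtained regret $\sqrt{SAT}+S^2A+SA\,C$ for unknown $C$, up to logarithms and factors in $H$; their bound also accounts for the magnitude of each corruption. An adversary who decides whether to corrupt after seeing the action is stronger than ours \citep{wuyang}. \citet{zhang21} give robust policy gradient guarantees that rely on an exploratory reset distribution. \citet{zhang22} show that a dependence on the dimension is unavoidable offline. Our lower bound applies to learners that choose their own data.

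\smallskip
\noindent\textit{Square-root amplification.}
A factor $\sqrt d$ is known for misspecified linear models of dimension $d$ \citep{du,lsw}, for problems of low Bellman rank \citep{olive}, and for corrupted linear bandits \citep{liu}. The lower bounds for linear models erase a weak signal from the observations. Our outliers can only add probability to a trajectory, and they are fixed before the policy is drawn, so a different construction is needed.

\smallskip
\noindent\textit{Tools.}
We borrow three ideas. Playing a cover of policies with probabilities inverse to their estimated gaps comes from \citet{dec}. Correcting errors by updating a log-concave density and using its centroid comes from \citet{pps}. Lemma~\ref{lem:cover} is a form of the square-root approximation used in sketching valuations \citep{sketch}.

\section{Reinforcement learning corrupted by Nature: Problem formulation}
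\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\clip_b(x)=\max\{-b,\min\{b,x\}\}$. We use the conventions $1/\infty=0$ and $x/0=\infty$ for $x>0$.

\paragraph{Problem Formulation.}
There are $S$ states and $A$ actions. An episode has $H$ steps and starts from a fixed state $s_1$. An \emph{environment} specifies, for each $h\in[H]$, the law of the reward and next state $(R_h,s_{h+1})$ given $(s_1,a_1,R_1,\dots,s_h,a_h)$. It is an MDP if this law depends only on $(h,s_h,a_h)$. The \emph{inlier} environment is an unknown MDP $M$, with transitions $P_h(s,a)$ and mean rewards $r_h(s,a)$. For a known $p\in[2,\infty]$ it satisfies
\begin{equation}\label{eq:moment}
\E[\,|R_h|^p\mid s_h=s,a_h=a]\le1\qquad\text{for all }h,s,a.
\end{equation}
For $p=\infty$ this means $|R_h|\le 1$. Nothing is assumed about the outlier environments.

\begin{algorithm}[h]
\caption{Episodic interaction with corruption}
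\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State A bit $c_t$ and an outlier environment $\widetilde M_t$ are fixed and hidden from the learner.
\State The learner draws a policy $\pi_t$, which may be randomized and history-dependent.
\State $\pi_t$ is run in $M$ if $c_t=0$ and in $\widetilde M_t$ if $c_t=1$. The learner sees the trajectory.
\EndFor
\end{algorithmic}
\end{algorithm}

Under \emph{corruption by Nature}, the $c_t$ are independent Bernoulli variables with mean $\varepsilon$, and $\widetilde M_t=\widetilde M$ is fixed. Under \emph{adaptive corruption}, $(c_t,\widetilde M_t)$ may depend on $M$ and on everything before episode $t$. It may not depend on the fresh randomness with which the learner draws $\pi_t$ and its actions. In this case we put $C=\sum_tc_t$ and $\varepsilon=\E[C]/T$. The first model is a special case of the second. We prove the lower bound in the first and the upper bound in the second.

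\begin{remark}[Relation to bandits]
For $S=H=1$, corruption by Nature is the observation model of \citet{basu}. They bound only centered moments. We also bound the means, because in an MDP an error in a transition probability is multiplied by the range of the mean rewards.
\end{remark}

\paragraph{Corrupted regret.}
Let $V(\pi)$ be the expected total reward of $\pi$ in $M$, and let $V^*=\max_\pi V(\pi)$. As for bandits, performance is measured in the inlier environment:
\[
\kR_T=\E\sum_{t=1}^T\bigl(V^*-V(\pi_t)\bigr).
\]
For a Markov policy $\pi$, let $d_h^\pi$ and $q_h^\pi$ be the laws of $s_h$ and $(s_h,a_h)$ in $M$, and let $V_h^\pi$ be its value function. Hats denote the same objects in a second MDP $\widehat M$. Let $\widehat V^*_h,\widehat Q^*_h$ be the optimal value functions of $\widehat M$, and put $\gap(\pi)=\widehat V^*-\widehat V(\pi)$. We use three standard facts:
\begin{align}
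\widehat V(\pi)-V(\pi)&=\sum_{h,s,a}\hat q^\pi_h(s,a)\Bigl[\hat r_h(s,a)-r_h(s,a)+\ip{\widehat P_h(s,a)-P_h(s,a)}{V^\pi_{h+1}}\Bigr],\label{eq:sim}\\
\gap(\pi)&=\sum_{h,s,a}\hat q_h^\pi(s,a)\bigl[\widehat V_h^*(s)-\widehat Q^*_h(s,a)\bigr],\label{eq:adv}\\
\|\hat d^\pi_{h+1}-d^\pi_{h+1}\|_1&\le\|\hat d^\pi_h-d^\pi_h\|_1+\sum_{s,a}q_h^\pi(s,a)\|\widehat P_h(s,a)-P_h(s,a)\|_1.\label{eq:occ}
\end{align}
The first two follow by telescoping and the third by the triangle inequality.

\section{Lower bound under heavy tails and corruption}

\begin{Theorem}[Amplification of corruption]\label{th:lower}
Let $p\in[2,\infty]$ and $\varepsilon\in(0,1/2]$. Let $r,\Lambda,S,T$ be positive integers with
\[
r\ge4,\qquad \Lambda\ge5+\log_2(ST),\qquad S\ge\Lambda^{2r+2}.
\]
Put $A=\Lambda^r$. There is a horizon $H\le\Lambda^{r+1}$ such that every learner, even one that knows $\varepsilon$, satisfies
\[
\kR_T\ \ge\ \frac34\,T\,\min\Bigl\{\frac12,\ \frac{S^{\frac12-\frac2{r+1}}}{A}\,\varepsilon\Bigr\}^{1-1/p}
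\]
on some instance with $S$ states and $A$ actions that obeys \eqref{eq:moment} and is corrupted by Nature at level $\varepsilon$. Moreover, each corrupted episode can be played in a randomly drawn MDP on the same states and actions.
\end{Theorem}

\begin{Corollary}[No exponent below $1/2$]\label{cor:lower}
Fix $p\in[2,\infty]$, $\alpha<1/2$ and $c\ge1$. No learner satisfies, for all $S,A,H,T,\varepsilon$ and all instances corrupted by Nature,
\[
\kR_T\le c\bigl(AH\log(2ST)\bigr)^c\,T\,(S^\alpha\varepsilon)^{1-1/p}+c\,(SAH)^c\,T^{1-1/c}.
\]
\end{Corollary}

\noindent\textbf{Consequences of Theorem~\ref{th:lower}.}

\noindent\textit{1. Size of the amplification.} Suppose $\log T=S^{o(1)}$. Take the least admissible $\Lambda$ and $r=\lceil\sqrt{\log S/\log\Lambda}\,\rceil$. Then $A,H=S^{o(1)}$, and the factor multiplying $\varepsilon$ is $S^{1/2-o(1)}$.

\noindent\textit{2. A restriction on $T$ is necessary.} Treat each of the $A^{SH}$ deterministic Markov policies as an arm, and divide its return by $H$. Theorem~\ref{th:upper} below, applied to this bandit, gives a loss of $O(H\varepsilon^{1-1/p})$ per episode once $T$ is exponentially large. So the optimal value is identifiable to a dimension-free accuracy, but this accuracy cannot be reached with polynomially many episodes.

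\noindent\textit{3. The mechanism.} Outliers can make $M$ look like a reference MDP $M_0$ wherever $(1-\varepsilon)M\le M_0$. In our instances a correct action is slightly \emph{less} likely to move the learner forward than it is in $M_0$. A trajectory that moves forward anyway has gained slack in this inequality. The slack hides a larger perturbation at the next stage, because an uninformed learner rarely plays the correct action. Each stage multiplies the hidden perturbation by nearly $A$ and the number of states by about $A^2$.

\section{Robust algorithm and upper bound on the regret}
\Audit\ works in epochs. During an epoch it holds one model $\widehat M$ and tests it on a short list of policies computed from $\widehat M$ itself. If the model passes, it is accurate on all policies, with a loss of $\sqrt S$. If it fails, the learner obtains a convex loss with which to choose a better model. The test threshold does not depend on $\varepsilon$. Corruption can cause a false rejection, but the cost of that rejection can be charged to the corrupted episodes that caused it.

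\subsection{Models and reward scales}
Let $K=1$ if $p=\infty$, and $K=1+\lceil\log_2T\rceil$ otherwise. We split an observation $(R,s')$ into \emph{channels} $k=0,\dots,K$. Channel $\phi^0\in\mathbb R^S$ is the indicator vector of $s'$, and
\[
\phi^1=\clip_1(R),\qquad \phi^k=\clip_{2^{k-1}}(R)-\clip_{2^{k-2}}(R)\quad(k\ge2).
\]
Put $b_0=b_1=\mu_0=\mu_1=1$, and for $k\ge2$ put $b_k=2^{k-2}$ and $\mu_k=b_k^{1-p}$. Every observation, corrupted or not, has $\|\phi^k\|_1\le b_k$. Let $\theta^k_h(s,a)$ be the mean of $\phi^k$ in $M$ at $(h,s,a)$. For $k\ge2$ we have $|\phi^k|\le b_k\1\{|R|>b_k\}$. Thus \eqref{eq:moment} gives, at every $(h,s,a)$ of $M$,
\begin{equation}\label{eq:channels}
\E\|\phi^k\|_1^2\le1,\qquad\|\theta_h^k(s,a)\|_1\le\mu_k\le\frac1{b_k},\qquad\Bigl|r_h(s,a)-\sum_{k=1}^K\theta_h^k(s,a)\Bigr|\le\frac1T.
\end{equation}
Also $\sum_{k\ge k_0}\mu_k\le3\mu_{k_0}$ for every $k_0\ge1$.

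Let $\Theta^0$ be the set of transition kernels, and let $\Theta^k=[-\mu_k,\mu_k]^{HSA}$ for $k\ge1$. A \emph{model} is a choice of $\hat\theta^k\in\Theta^k$ for every $k$. It defines an MDP $\widehat M$ with $\widehat P=\hat\theta^0$ and $\hat r=\sum_{k\ge1}\hat\theta^k$. Since $|\hat r|\le3$, all gaps lie in $[0,6H]$.

The parameters of the algorithm are
\[
\eta=\frac{S}{A\sqrt T},\qquad\Gamma=32KSA^2H^3,\qquad\Delta_j=2^{j+2}HS\,\Gamma\eta\quad(0\le j\le J),
\]
where $J\ge0$ is the least integer with $\Delta_J\ge6H$, and
\[
N=(J+1)H(S+1),\quad\iota=\log\bigl(2^{S+2}T^2N(K+1)HSA\bigr),\quad G_0=\frac{9S\iota}{\eta},\quad G=(K+1)G_0.
\]

\subsection{Probing policies}
The factor $\sqrt S$ comes from the following lemma.

\begin{Lemma}[Square-root cover]\label{lem:cover}
Let $\mathcal D$ be a nonempty compact convex set of distributions on $[S]$. With $O(S\log(2S))$ linear optimizations over $\mathcal D$, one can find $d^0,\dots,d^S\in\mathcal D$ such that
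\[
\ip de\le3\sqrt S\max_{0\le i\le S}\ip{d^i}e\qquad\text{for all }d\in\mathcal D\text{ and }e\in[0,\infty)^S.
\]
\end{Lemma}

Fix a model, a level $j$ and a step $h$. Let $\Pi_j$ be the set of Markov policies with $\gap(\pi)\le\Delta_j$. By \eqref{eq:adv}, their occupancy measures in $\widehat M$ form a polytope, given by the flow equations and one linear inequality. Lemma~\ref{lem:cover}, applied to $\{\hat d_h^\pi:\pi\in\Pi_j\}$, yields $S+1$ policies in $\Pi_j$. Define
\[
u(s,a)=\max_{\pi\in\Pi_j}\hat q_h^\pi(s,a),\qquad u(s)=\sum_au(s,a),\qquad\rho(a|s)=\frac{u(s,a)}{u(s)},
\]
with $\rho(\cdot|s)$ uniform if $u(s)=0$. A \emph{probe of type $(j,h)$} follows one of these $S+1$ policies before step $h$, uses $\rho$ at step $h$, and then acts optimally for $\widehat M$.

There are $N$ probes $\pi^1,\dots,\pi^N$ in all. A probe $i$ of level $j$ has tolerance $\gamma_i=\Delta_j/\Gamma$ and weight $w_i=\eta/\gamma_i$. The weights sum to at most $2H(S+1)\eta\Gamma/\Delta_0\le1$. We give the remaining weight $w_0$ to an optimal Markov policy $\pi^0$ of $\widehat M$.

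\begin{Lemma}[Properties of the probes]\label{lem:probes}
We have $\sum_{i=0}^Nw_i\gap(\pi^i)\le(J+1)SA\Delta_0$. Further, fix $(j,h)$ and a function $g:[S]\times[A]\to[0,\infty)$. Put $\gamma=\Delta_j/\Gamma$ and $e(s)=\max_a(g(s,a)-2\gamma/\rho(a|s))_+$. Then every $\pi\in\Pi_j$ satisfies
\[
\sum_{s,a}\hat q_h^\pi(s,a)g(s,a)\le3\sqrt S\max_{i\text{ of type }(j,h)}\ip{\hat d_h^{\pi^i}}e+2\gamma SA^2.
\]
\end{Lemma}

\subsection{Concentration of the test statistic in the corrupted setting}
Let $I_t\in\{0,\dots,N\}$ index the policy played in episode $t$. Fix a probe $i\ge1$ and any step $h$, not necessarily the step of its type. Write $s_{t,h},a_{t,h},\phi^k_{t,h}$ for the data at step $h$ of episode $t$, and put
\[
\beta(s,a)=\frac{\gamma_i}{\pi^i_h(a|s)},\qquad W_t(s,a)=\frac{\1\{I_t=i,\ s_{t,h}=s,\ a_{t,h}=a\}}{w_i\,\pi_h^i(a|s)}.
\]
The pair $(s,a)$ is \emph{tested} in channel $k$ if $\beta(s,a)\le1/b_k$. We use $W_t$ only for tested pairs. For $\vartheta\in\Theta^k$ define
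\begin{align*}
U^k_{i,h}(s,a;\vartheta)&=\Bigl\|\sum_tW_t(s,a)\bigl(\vartheta_h(s,a)-\phi^k_{t,h}\bigr)\Bigr\|_1-\beta(s,a)\sum_tW_t(s,a),\\
L^k(\vartheta)&=\max_{i,h}\ \sum_s\ \max_{a:\,(s,a)\text{ tested}}\bigl(U^k_{i,h}(s,a;\vartheta)\bigr)_+.
\end{align*}
Here $t$ ranges over the episodes played so far in the current epoch, and an empty maximum is $0$. The function $L^k$ is convex. It controls the errors
\[
e^k_{i,h}(s)=\max_{a\in[A]}\Bigl(\|\hat\theta^k_h(s,a)-\theta^k_h(s,a)\|_1-2\beta(s,a)\Bigr)_+\in[0,2\mu_k].
\]

\begin{Lemma}[Concentration]\label{lem:conc}
With probability at least $1-1/T$, the following holds after every episode. Let the current epoch have $n$ episodes so far, of which $C'$ are corrupted. Then for all $k,i,h$,
\[
L^k(\theta^k)\le G_0+4b_kC',\qquad n\,\ip{d_h^{\pi^i}}{e^k_{i,h}}\le L^k(\hat\theta^k)+G_0+6b_kC'.
\]
\end{Lemma}

The coefficient of $C'$ is free of $S$, $A$ and $N$. The reason is that an episode is corrupted before the probe is drawn, and a state is produced before the action at that state is drawn.

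\subsection{\Audit: Algorithm and regret bound}
After $n$ episodes of an epoch, channel $k$ is \emph{active} if $k=0$ or $n\mu_k\ge\sqrt S\,G$. Large rewards are thus examined only once the epoch is long enough for them to matter. Define
\begin{equation}\label{eq:loss}
\ell_k(\vartheta)=\frac{(L^k(\vartheta)-G_0)_+}{G}\,\1\{k\text{ is active}\}.
\end{equation}
A point is \emph{deep} for a probability measure if every closed half-space containing the point has mass at least $1/4$.

\begin{algorithm}[h]
\caption{\Audit}
\begin{algorithmic}[1]
\Require $S,A,H,T,p$
\State Set $F_k\equiv0$ on $\Theta^k$ for $k=0,\dots,K$.
\While{episodes remain}
\State For each $k$, find $\hat\theta^k\in\Theta^k$ that is deep for the density proportional to $e^{-F_k}$ on $\Theta^k$.
\State Compute the policies $\pi^0,\dots,\pi^N$ of this model, and start a new epoch.
\Repeat
\State Draw $I_t\sim w$, play $\pi^{I_t}$, and update the losses \eqref{eq:loss}.
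\Until{$\sum_k\ell_k(\hat\theta^k)\ge1$ (the model is \emph{rejected}) or $T$ episodes have been played}
\State Set $F_k\gets F_k+\ell_k$ for each $k$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[Regret of \Audit]\label{th:upper}
There is an absolute constant $c$ such that, for every $p\in[2,\infty]$, every MDP satisfying \eqref{eq:moment} and every adaptive corruption,
\[
\kR_T\le c\,H^3\,T\bigl(\sqrt S\,\varepsilon\bigr)^{1-1/p}+c\,H^4S^4A^2\sqrt T\,\log^4(2SAHT).
\]
For $p=\infty$, the first term equals $cH^3\sqrt S\,\E[C]$.
\end{Theorem}

\noindent\textbf{Regret Analysis.} The proof bounds the regret of one epoch and the number of epochs. Both bounds involve
\[
\Phi(n,C')=\sqrt S\,C'+\sum_{k=1}^K\min\bigl\{\sqrt S\,b_kC',\ \mu_kn\bigr\}.
\]

\begin{Lemma}[A model that passes is accurate]\label{lem:cert}
Assume the event of Lemma~\ref{lem:conc}. Suppose that the model is not rejected after the $n$-th episode of an epoch, and that $C'$ of these $n\ge1$ episodes are corrupted. Then every Markov policy $\pi$ satisfies
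\[
V^*-V(\pi)\le2\gap(\pi)+\Delta_0+\frac{2H}T+\frac{H^3}{n}\Bigl(48\sqrt S\,G+72\,\Phi(n,C')\Bigr).
\]
\end{Lemma}

\begin{Lemma}[Number of epochs]\label{lem:epochs}
Assume the event of Lemma~\ref{lem:conc}, and that all the chosen points are deep. Then the number $B$ of epochs satisfies
\[
B\le1+8(K+1)(1+HS^2A\log T)+\frac{32\,\Phi(T,C)}{\sqrt S\,G}.
\]
\end{Lemma}

\noindent\textbf{Discussion of the Upper Bound.} By Corollary~\ref{cor:lower}, the power of $S$ in the first term of Theorem~\ref{th:upper} is optimal for every $p$. Neither ignorance of $\varepsilon$ nor adaptive timing changes this power. Because of the second term, the improvement over \citet{wdz} concerns $C\ge\mathrm{poly}(S,A,H,\log T)\sqrt T$. Corruption by Nature at any fixed level enters this regime after $\mathrm{poly}(S,A,H,1/\varepsilon)$ episodes.

\subsection{Computational Details}\label{sec:comp}
The probes require polynomially many linear programs of polynomial size, and the losses are explicit. For the deep points we use three known facts \citep{lv06,lv07}.
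\begin{enumerate}[nosep,label=(\roman*)]
\item Linear images of log-concave laws are log-concave.
\item A log-concave law on $\mathbb R$ with variance $1$ has density at most $1$, and mass at least $1/e$ on each side of its mean.
\item A log-concave density can be sampled to any inverse-polynomial accuracy in total variation in polynomial time, given an evaluation oracle and polynomial bounds on the range of its logarithm and on the aspect ratio of its support.
\end{enumerate}
Fact (iii) applies in the affine hull of $\Theta^k$, which has dimension at most $D=HS^2A$. Indeed $\Theta^k$ is a cube or a product of simplices, $F_k$ is convex, and $0\le F_k\le T$ by \eqref{eq:Fmax} below.

As in \citet{bv}, we average $200D(K+1)T^2$ independent samples. For exact samples, Markov's inequality puts the average within Mahalanobis distance $1/10$ of the mean, except with probability $1/(2(K+1)T^2)$. By (i) and (ii), every closed half-space containing such a point has mass at least $1/e-1/10>1/4$. With a small enough sampling error, all the at most $(K+1)T$ points are therefore deep with probability at least $1-1/T$. Theorem~\ref{th:upper} is proved for this implementation. It uses $\mathrm{poly}(S,A,H,T)$ arithmetic operations and linear programs.

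\section{Conclusion}
In a bandit, the loss caused by Nature's corruption does not depend on the number of arms. In an MDP, a learner with polynomially many episodes faces the effective corruption level $\sqrt S\,\varepsilon$, up to factors in $H$ and $S^{o(1)}$. An efficient algorithm attains this level under heavy tails without knowing $\varepsilon$. The optimal dependence on $H$ remains open. So does the question of whether the corruption term $\sqrt S\,C$ can be combined with the uncorrupted rate $\sqrt{SAT}$.

\appendix
\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{th:lower}: Regret Lower Bound}
The notation of this proof is local to it. Put
\[
m=\Bigl\lfloor\frac{\log S}{(2r+2)\log\Lambda}\Bigr\rfloor,\quad H=mA+1,\quad q=\frac{2\Lambda}A,\quad\lambda=\Lambda^{r-3},\quad\delta=\min\{\tfrac12,\varepsilon\lambda^m\},
\]
and $\delta_j=\delta\lambda^{j-m}$ for $0\le j\le m$. The hypotheses give $1\le m<\Lambda$, $H\le\Lambda^{r+1}$ and $q\le1/2$. They also give
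\begin{equation}\label{eq:lbpar}
\delta_0\le\varepsilon,\qquad 2q\Lambda\,\delta_j=\frac4\Lambda\delta_{j-1}\le\delta_{j-1},\qquad\lambda^m\ge\frac{S^{\frac{r-3}{2r+2}}}{\Lambda^{r-3}}\ge\frac{S^{\frac12-\frac2{r+1}}}A.
\end{equation}
It suffices to prove $\kR_T\ge\frac34T\delta^{1-1/p}$.

\paragraph{Step 1. The inlier MDPs.}
A state is a word of at most $m$ letters from the alphabet $[A]\times[A]$. The initial state is the empty word. There are at most $2A^{2m}$ states. The first $mA$ steps form $m$ stages of $A$ steps each.

The reference MDP $M_0$ is as follows. Suppose that at step $i$ of stage $j$ the state $u$ has length $j-1$ and action $a$ is played. With probability $q$ the state \emph{moves} to the extended word $u(i,a)$, and otherwise it stays at $u$. In all other cases the state is unchanged. Rewards are $0$ before step $H$. At step $H$ the reward is $-\delta^{-1/p}$ with probability $\delta$, and $0$ otherwise.

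A \emph{secret} $f$ assigns an action $f(u,i)$ to each word $u$ and each $i\in[A]$. The empty word is \emph{good}, and $u(i,a)$ is good if $u$ is good and $a=f(u,i)$. Step $i$ of stage $j$ is a \emph{hit} if the state $u$ is a good word of length $j-1$ and the action is $f(u,i)$. A trajectory \emph{succeeds} if $s_H$ is a good word of length $m$. The MDP $M_f$ differs from $M_0$ in two ways:
\begin{itemize}[nosep]
\item at a hit in stage $j$, the probability of moving is $q(1-\delta_j)$;
\item at a good word of length $m$, the last reward is always $0$.
\end{itemize}
It satisfies \eqref{eq:moment}. If $\sigma_f(\pi)$ is the success probability of $\pi$ in $M_f$, then
\begin{equation}\label{eq:lbvalue}
V(\pi)=-\delta^{1-1/p}\bigl(1-\sigma_f(\pi)\bigr).
\end{equation}
The policy that always plays $f(u,i)$ has $\sigma_f\ge1-m(1-q/2)^A\ge1-me^{-\Lambda}\ge31/32$.

\paragraph{Step 2. The outlier environment.}
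Call a partial trajectory \emph{quiet} if it has at most $\Lambda$ hits in each stage. For $x=(s_1,a_1,R_1,\dots,a_h,R_h,s_{h+1})$, let $M_0(x)$ and $M_f(x)$ be the products of the reward and transition probabilities along $x$. We claim that
\begin{equation}\label{eq:dom}
(1-\varepsilon)M_f(x)\le M_0(x)\qquad\text{for every quiet }x.
\end{equation}
If $M_0(x)=0$, then $M_f(x)=0$. Otherwise $M_f(x)/M_0(x)$ is a product of three kinds of factors.
\begin{itemize}[nosep]
\item A hit with a move in stage $j$ contributes $1-\delta_j$.
\item A hit without a move in stage $j$ contributes $1+q\delta_j/(1-q)\le e^{2q\delta_j}$. By \eqref{eq:lbpar}, all such hits in stage $j$ together contribute at most $e^{\delta_{j-1}}\le1/(1-\delta_{j-1})$.
\item The last reward of a successful trajectory contributes at most $1/(1-\delta_m)$.
\end{itemize}
Hits in stage $j\ge2$ can occur only after a hit with a move in stage $j-1$, whose factor $1-\delta_{j-1}$ offsets the second item. For $j=1$, the factor $1-\varepsilon\le1-\delta_0$ does so. The third item occurs only after a hit with a move in stage $m$, which offsets it. Each offsetting factor is used once, so \eqref{eq:dom} holds.

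For quiet $x$ define
\[
\widetilde M_f(x)=\frac{M_0(x)-(1-\varepsilon)M_f(x)}{\varepsilon}\ \ge0.
\]
This equals $1$ on the initial trajectory $(s_1)$. Whether a step is a hit does not depend on its outcome $o=(R,s')$. So if $(x,a)$ is quiet, then every $(x,a,o)$ is quiet, and $\sum_o\widetilde M_f(x,a,o)=\widetilde M_f(x)$. When $(x,a)$ is quiet and $\widetilde M_f(x)>0$, let the outlier environment produce $o$ with probability $\widetilde M_f(x,a,o)/\widetilde M_f(x)$. In all other cases let it follow $M_0$. By induction, the product of its kernels along a quiet $x$ is $\widetilde M_f(x)$. Hence the corrupted environment satisfies
\begin{equation}\label{eq:mask}
(1-\varepsilon)M_f(x)+\varepsilon\widetilde M_f(x)=M_0(x)\qquad\text{for every quiet }x.
\end{equation}

\paragraph{Step 3. The regret.}
Draw all values $f(u,i)$ independently and uniformly. Let $\P$ be the joint law of $f$ and the interaction with inlier $M_f$ and outlier $\widetilde M_f$. Let $\P_0$ be the joint law when every episode is played in $M_0$. Let $Q$ be the event that all $T$ trajectories are quiet. By \eqref{eq:mask}, the two laws of $f$ and the trajectories coincide on $Q$. In particular $\P(Q^c)=\P_0(Q^c)$.

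Under $\P_0$ the trajectories are independent of $f$. Fix a trajectory and a stage. Let $u$ be the state at the start of the stage, and let $a_1,\dots,a_A$ be its actions. The number of hits is at most $|\{i:a_i=f(u,i)\}|$, which is binomial with parameters $A$ and $1/A$. It exceeds $\Lambda$ with probability at most $1/(\Lambda+1)!\le2^{-\Lambda}$. Thus $\P_0(Q^c)\le Tm2^{-\Lambda}\le1/32$. A fixed word of length $m$ is good with probability $A^{-m}\le1/32$. Therefore, for every $t$,
\[
\P(\text{episode $t$ succeeds})\le\P_0(\text{episode $t$ succeeds})+\P_0(Q^c)\le\tfrac1{16}.
\]
Episode $t$ is uncorrupted with probability at least $1/2$, independently of $f$ and $\pi_t$. So $\E[\sigma_f(\pi_t)]\le1/8$. By \eqref{eq:lbvalue}, the regret averaged over $f$ is at least $(\frac{31}{32}-\frac18)T\delta^{1-1/p}\ge\frac34T\delta^{1-1/p}$. Some $f$ attains this bound.

\paragraph{Step 4. Making the outliers Markov.}
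In the case where it is defined by a ratio, the outlier kernel equals
\[
\frac{M_0(o\mid h,s_h,a)-\zeta\,M_f(o\mid h,s_h,a)}{1-\zeta},\qquad\zeta=\frac{(1-\varepsilon)M_f(x)}{M_0(x)}.
\]
Let $z\in Z=\{0,\dots,\Lambda+1\}^m$ record the number of hits so far in each stage, capped at $\Lambda+1$. The word $s_h$ shows which moves were hits. So quietness and $\zeta$ are determined by $(h,s_h,a,z)$, and $z$ is all the memory that the outlier needs.

Identify $Z$ with a cyclic group, and add a tag $y\in Z$ to the state, initially $0$. In $M_0$, $M_f$ and $\widetilde M_f$, the tag is redrawn uniformly and independently at each step and affects nothing. Steps 1--3 are unchanged.

Now let $\kappa_1=0$, and draw $\kappa_2,\dots,\kappa_{H+1}$ independently and uniformly from $Z$ at the start of each corrupted episode. Given $\kappa$, consider the following MDP. At step $h$ it reads $z=y-\kappa_h$, applies the outlier kernel, updates $z$ to $z'$, and emits the tag $z'+\kappa_{h+1}$. On states that it cannot reach, its kernel is arbitrary. Each emitted tag is uniform and independent of the past observations and of the current outcome. So this random MDP realizes $\widetilde M_f$.

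The number of states is at most $2A^{2m}(\Lambda+2)^m\le\Lambda^{(2r+2)m}\le S$. Adding unreachable states makes it exactly $S$. \qed

\subsection{Proof of Theorem~\ref{th:upper}: Regret Upper Bound}
By Lemma~\ref{lem:conc} and Section~\ref{sec:comp}, the hypotheses of Lemma~\ref{lem:epochs} hold with probability at least $1-2/T$. The complementary event contributes at most $4H$ to $\kR_T$. We work on the good event.

The last episode of each epoch costs at most $2H\le2H^3\sqrt S\,G$. If an epoch has $n+1\ge2$ episodes, its model was not rejected after the $n$-th. We apply Lemma~\ref{lem:cert}, with this $n$, to each of the first $n$ policies played. The function $\Phi$ is nondecreasing and superadditive, so summing over the epochs gives
\[
\sum_t\bigl(V^*-V(\pi_t)\bigr)\le2\sum_t\gap(\pi_t)+T\Delta_0+2H+50H^3\sqrt S\,G\,B+72H^3\Phi(T,C).
\]
Each gap refers to the model of its epoch. By Lemma~\ref{lem:epochs}, the last two terms are
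\[
O\Bigl(H^3\Phi(T,C)+H^4S^{5/2}A\,GK\log(2T)\Bigr).
\]
By Lemma~\ref{lem:probes}, $\E\sum_t\gap(\pi_t)\le(J+1)SA\Delta_0T$.

Write $l=\log(2SAHT)$. We have $K,J=O(l)$ and $\iota=O(Sl)$. Hence $G=O(SA\sqrt T\,l^2)$, while $\Delta_0=128KH^4S^3A/\sqrt T$. All terms other than the multiple of $H^3\Phi(T,C)$ thus contribute $O(H^4S^4A^2\sqrt T\,l^4)$.

Let $x=\sqrt S\,C/T$. If $x>1$, we use the trivial regret bound $2HT\le2HTx^{1-1/p}$ instead. If $p=\infty$ or $x=0$, then $\Phi(T,C)\le2Tx$. In the remaining case put $b=x^{-1/p}\ge1$. Summing two geometric series over $k\ge1$,
\[
\frac{\Phi(T,C)}T\le x+x\sum_{b_k\le b}b_k+\sum_{b_k>b}b_k^{1-p}\le x+3xb+2b^{1-p}\le6x^{1-1/p}.
\]
Finally, $\E[x^{1-1/p}]\le(\sqrt S\varepsilon)^{1-1/p}$ by Jensen's inequality. \qed

\section{Proof of Technical Lemmas and Corollaries}

\subsection{Proof of Corollary~\ref{cor:lower}: No Exponent Below $1/2$}
Choose $r\ge4$ with $\alpha'=\frac12-\frac2{r+1}>\alpha$. Let $S\to\infty$, with $T=\lceil S^{c(c+1)}\rceil$, $\Lambda=\lceil5+\log_2(ST)\rceil$, $A=\Lambda^r$ and $\varepsilon=AS^{-\alpha'}$. Then $A$ and $H$ are polylogarithmic in $S$. For large $S$, Theorem~\ref{th:lower} applies and gives $\kR_T\ge3T/8$. The claimed upper bound is at most $T\,\mathrm{polylog}(S)\,(S^{(\alpha-\alpha')/2}+S^{-1})=o(T)$, a contradiction. \qed

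\subsection{Proof of Lemma~\ref{lem:cover}: Square-Root Cover}
For $s\in[S]$, let $d^s$ maximize $d(s)$ over $\mathcal D$. In the sums below we omit the coordinates that vanish on all of $\mathcal D$. We first find $d^0\in\mathcal D$ with
\begin{equation}\label{eq:center}
\sum_s\frac{d(s)}{d^0(s)}\le2S\qquad\text{for all }d\in\mathcal D.
\end{equation}
Start from $d^0=\frac1S\sum_{s=1}^Sd^s$. The potential $\sum_s\log d^0(s)$ is then within $S\log S$ of its maximum over $\mathcal D$. While some $d$ violates \eqref{eq:center}, replace $d^0$ by $(2Sd^0+d)/(2S+1)$. The potential rises by at least
\[
\sum_s\log\Bigl(1+\frac{d(s)}{2Sd^0(s)}\Bigr)-S\log\Bigl(1+\frac1{2S}\Bigr)\ge\log2-\frac12>\frac16.
\]
So there are at most $6S\log S$ replacements.

Now fix $d\in\mathcal D$. By \eqref{eq:center}, the set $E=\{s:d(s)>\sqrt{2S}\,d^0(s)\}$ has at most $\sqrt{2S}$ elements. For $e\ge0$,
\[
\ip de\le\sqrt{2S}\,\ip{d^0}e+\sum_{s\in E}d^s(s)e(s)\le2\sqrt{2S}\max_i\ip{d^i}e.
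\]
Since $2\sqrt2\le3$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:probes}: Properties of the Probes}
Consider a probe of type $(j,h)$. All terms in \eqref{eq:adv} are nonnegative. The steps before $h$ contribute at most $\Delta_j$ to its gap, and the steps after $h$ contribute $0$. In $\widehat M$ the probe is in state $s$ at step $h$ with probability at most $u(s)$. It therefore visits $(s,a)$ with probability at most $u(s,a)$. Applying \eqref{eq:adv} to the policy that attains $u(s,a)$ gives $u(s,a)[\widehat V_h^*(s)-\widehat Q_h^*(s,a)]\le\Delta_j$. So the gap of the probe is at most $(1+SA)\Delta_j\le2SA\Delta_j$, and
\[
\sum_iw_i\gap(\pi^i)\le2SA\,\eta\Gamma N\le(J+1)SA\Delta_0.
\]

Let $\pi\in\Pi_j$. Whenever $\hat q_h^\pi(s,a)>0$, we have $\rho(a|s)>0$ and $\hat q_h^\pi(s,a)/\rho(a|s)\le u(s)\le A$. Since $g(s,a)\le e(s)+2\gamma/\rho(a|s)$,
\[
\sum_{s,a}\hat q_h^\pi(s,a)g(s,a)\le\ip{\hat d_h^\pi}e+2\gamma SA^2.
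\]
The probes of type $(j,h)$ have, at step $h$, the state distributions supplied by Lemma~\ref{lem:cover}. That lemma completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:conc}: Concentration}
Let $\E_t$ denote expectation given everything fixed before $I_t$ is drawn. This includes the current model, $c_t$ and $\widetilde M_t$. Fix the starting time of an epoch, indices $k,i,h$, a tested pair $(s,a)$, a sign vector $v$ of the same dimension as $\phi^k$, and $\vartheta\in\{\theta^k,\hat\theta^k\}$. Abbreviate $b=b_k$, $\beta=\beta(s,a)\le1/b$, $W_t=W_t(s,a)$ and $d=d_h^{\pi^i}$. Put
\[
Y_t=\ip v{\vartheta_h(s,a)-\phi^k_{t,h}}-\beta,\qquad X_t=W_tY_t,\qquad\lambda=\eta/9.
\]
Let $d_t(s)$ be the probability that $\pi^i$ is in state $s$ at step $h$ in the environment of episode $t$. It does not depend on $a$. Since $w_i\pi_h^i(a|s)=\eta/\beta$,
\[
\E_tW_t=d_t(s),\qquad\E_tW_t^2=\frac\beta\eta\,d_t(s),\qquad W_t\le\frac\beta\eta.
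\]
Also $|Y_t|\le3b$, so $|\lambda X_t|\le1/3$.

In an uncorrupted episode $d_t=d$, and by \eqref{eq:channels} the second moment of $Y_t$ given $W_t>0$ is at most $9$. Therefore
\[
\E_tX_t=d(s)\bigl(\ip v{\vartheta_h(s,a)-\theta^k_h(s,a)}-\beta\bigr),\qquad\lambda\E_tX_t^2\le\beta\,d(s).
\]
In a corrupted episode,
\[
|\E_tX_t|\le3b\,d_t(s),\qquad\lambda\E_tX_t^2\le b^2\beta\,d_t(s)\le b\,d_t(s).
\]

Since $e^y\le1+y+y^2$ for $|y|\le1$, the two processes $\exp\sum_t(\pm\lambda(X_t-\E_tX_t)-\lambda^2\E_tX_t^2)$, stopped at the end of the epoch, are supermartingales. By Ville's inequality, with probability at least $1-2e^{-\iota}$ we have throughout the epoch
\[
\Bigl|\sum_t(X_t-\E_tX_t)\Bigr|\le\lambda\sum_t\E_tX_t^2+\frac{G_0}S,
\]
because $\iota/\lambda=G_0/S$. There are at most $2^{S+1}TN(K+1)HSA$ choices of the objects fixed above. So these inequalities all hold with probability at least $1-1/T$.

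Let $c(s)=\sum_{t:\,c_t=1}d_t(s)$, so that $\sum_sc(s)=C'$. We have $U^k_{i,h}(s,a;\vartheta)=\max_v\sum_tX_t$. Hence, for every tested pair,
\begin{align*}
U^k_{i,h}(s,a;\theta^k)&\le4b\,c(s)+G_0/S,\\
U^k_{i,h}(s,a;\hat\theta^k)&\ge(n-C')\,d(s)\bigl(\|\hat\theta^k_h(s,a)-\theta^k_h(s,a)\|_1-2\beta(s,a)\bigr)-4b\,c(s)-G_0/S.
\end{align*}
Maximizing the first line over $a$ and summing over $s$ gives the first claim.

An untested pair has $2\beta(s,a)>2/b_k\ge2\mu_k$, so it contributes $0$ to $e^k_{i,h}(s)$. The second line therefore gives
\[
(n-C')\ip d{e^k_{i,h}}\le L^k(\hat\theta^k)+G_0+4bC'.
\]
Adding $C'\ip d{e^k_{i,h}}\le2C'\le2bC'$ gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:cert}: A Model That Passes Is Accurate}
For active $k$, put $\xi_k=(L^k(\hat\theta^k)+G_0+6b_kC')/n$. For $k\ge1$, put $y_k=\min\{3\sqrt S\xi_k,2\mu_k\}$ if $k$ is active, and $y_k=2\mu_k$ otherwise.

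\paragraph{Step 1. From true to model occupancies.}
Fix a probe $i$. At every step and state,
\[
\sum_a\pi_h^i(a|s)\|\widehat P_h(s,a)-P_h(s,a)\|_1\le e^0_{i,h}(s)+2A\gamma_i.
\]
By \eqref{eq:occ} and Lemma~\ref{lem:conc}, $\|\hat d_h^{\pi^i}-d_h^{\pi^i}\|_1\le(H-1)(\xi_0+2A\gamma_i)$ for $h\le H$. Since $e^k_{i,h}$ takes values in $[0,2\mu_k]$, every active $k$ satisfies
\begin{equation}\label{eq:modelerr}
\ip{\hat d_h^{\pi^i}}{e^k_{i,h}}\le\xi_k+\mu_k(H-1)(\xi_0+2A\gamma_i).
\end{equation}

\paragraph{Step 2. From the probes to all policies.}
Let $\pi\in\Pi_j$ and $\gamma=\Delta_j/\Gamma$. Define
\[
E_h^k=\sum_{s,a}\hat q_h^\pi(s,a)\|\hat\theta_h^k(s,a)-\theta_h^k(s,a)\|_1\le2\mu_k.
\]
Apply Lemma~\ref{lem:probes} with $g(s,a)=\|\hat\theta_h^k(s,a)-\theta_h^k(s,a)\|_1$. The function $e$ of that lemma equals $e^k_{i,h}$ for every probe $i$ of type $(j,h)$, because these probes share $\gamma$ and $\rho$. With \eqref{eq:modelerr} we obtain
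\begin{align*}
E_h^0&\le3\sqrt S\,H(\xi_0+2A\gamma)+2\gamma SA^2,\\
E_h^k&\le y_k+3\sqrt S\,\mu_k(H-1)(\xi_0+2A\gamma)+2\gamma SA^2\qquad(k\ge1).
\end{align*}
Now use \eqref{eq:sim}, \eqref{eq:channels} and $|V^\pi_{h+1}|\le H$. Since $\sum_{k\ge1}\mu_k\le3$ and $3H^2+9(H-1)\le6H^2$,
\[
|\widehat V(\pi)-V(\pi)|\le\sum_h\Bigl(HE_h^0+\sum_{k\ge1}E_h^k+\frac1T\Bigr)\le X+\gamma\bigl(12\sqrt SAH^3+2SA^2H(H+K)\bigr),
\]
where
\[
X=6\sqrt S\,H^3\xi_0+H\sum_{k\ge1}y_k+\frac HT.
\]
The coefficient of $\gamma$ is at most $\Gamma/2$. So the error is at most $X+\Delta_j/2$.

Every Markov policy belongs to $\Pi_J$. Taking the least $j$ with $\pi\in\Pi_j$ gives
\[
|\widehat V(\pi)-V(\pi)|\le X+\gap(\pi)+\Delta_0/2.
\]
For an optimal Markov policy of $M$, this yields $V^*\le\widehat V^*+X+\Delta_0/2$. Hence $V^*-V(\pi)\le2\gap(\pi)+\Delta_0+2X$ for every Markov $\pi$.

\paragraph{Step 3. The size of $X$.}
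The model is not rejected, so
\[
\sum_{k\text{ active}}\bigl(L^k(\hat\theta^k)+G_0\bigr)\le G+2(K+1)G_0=3G.
\]
An active $k\ge1$ satisfies
\[
ny_k\le3\sqrt S\bigl(L^k(\hat\theta^k)+G_0\bigr)+18\min\{\sqrt S\,b_kC',\mu_kn\}.
\]
If there are inactive channels and $k_0$ is the first one, together they contribute at most $6n\mu_{k_0}\le6\sqrt S\,G$ to $n\sum_ky_k$. Therefore
\[
nX\le24H^3\sqrt S\,G+36H^3\Phi(n,C')+Hn/T,
\]
which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:epochs}: Number of Epochs}
Fix $k$. A tested pair has $W_t\|\vartheta_h(s,a)-\phi^k_{t,h}\|_1\le2b_k\beta/\eta\le2/\eta$, and an episode visits one pair at each step. So an epoch with $n$ episodes has $\ell_k\le2n/(\eta G)\le n$. It follows, deterministically, that
\begin{equation}\label{eq:Fmax}
0\le F_k\le T\quad\text{on }\Theta^k.
\end{equation}

Let $Z_k$ be the average of $e^{-F_k}$ over $\Theta^k$. Initially $Z_k=1$. At the end of an epoch, put $z_k=\min\{1,\ell_k(\hat\theta^k)\}$. The formula for $\ell_k$ defines a nonnegative convex function on the whole ambient space. Thus $\ell_k\ge z_k$ on a closed half-space containing $\hat\theta^k$. Since this point is deep, the update multiplies $Z_k$ by at most
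\[
1-\tfrac14(1-e^{-z_k})\le e^{-z_k/8}.
\]

By Lemma~\ref{lem:conc}, the final function $F_k$ has $F_k(\theta^k)\le4b_kC/G$. The set $\theta^k+(\Theta^k-\theta^k)/T$ has relative volume at least $T^{-HS^2A}$ in $\Theta^k$. On this set, $F_k\le F_k(\theta^k)+1$ by convexity and \eqref{eq:Fmax}. Comparing the resulting lower bound on $Z_k$ with the upper bound gives
\[
\sum_{\text{epochs}}z_k\le8(1+HS^2A\log T)+\frac{32\,b_kC}G.
\]
For $k\ge1$ there is a second bound. An epoch with $z_k>0$ ends with channel $k$ active, so it has at least $\sqrt S\,G/\mu_k$ episodes. Hence $\sum_{\text{epochs}}z_k\le\mu_kT/(\sqrt S\,G)$.

Every epoch except possibly the last ends with a rejection, and then $\sum_kz_k\ge1$. We sum over $k$, using the first bound for $k=0$ and the smaller of the two for $k\ge1$. This gives
\[
B-1\le8(K+1)(1+HS^2A\log T)+\frac{32\,\Phi(T,C)}{\sqrt S\,G},
\]
as claimed. \qed

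\end{document}
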